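# Efficient Estimation of General Hypergraphons: An Exact Risk Formula and an Undecidable Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every measurable hypergraphon, how well low-degree polynomials can estimate the probability tensor of a sparse random hypergraph. At all but countably many sparsity exponents, the limiting risk is the squared distance from the hypergraphon to the span of an explicit family of motif densities. A regression on motif counts, which is told nothing about the model, attains this risk to any fixed accuracy in polynomial time. Using the formula, we prove that no algorithm can decide whether a finite block hypergraphon has a statistical–computational gap, in the low-degree sense, at a given sparsity exponent. We also show that a single hypergraphon can have infinitely many computational phase transitions.

## 1 Introduction

Suppose that $n$ items interact in groups of size $m\ge3$, and that we record the groups as the hyperedges of a hypergraph. The general nonparametric model for such data is a hypergraphon (Elek and Szegedy, 2012; Zhao, 2015). It attaches a latent variable to every set of fewer than $m$ items, and the probability of a hyperedge is a function of the $2^m-2$ variables inside it. Balasubramanian (2021) proposed hypergraphons as statistical models and argued that their flexibility is costly. That paper therefore studies least squares for *simple* hypergraphons, which use only the variables of single items. It leaves open the highly sparse regime, the theory of efficient algorithms, and the estimation of the full model. These are parts of one question: given a hypergraphon and an edge density, what can be learned efficiently?

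A small example shows that simple hypergraphons cannot settle this question. Give each person a hidden sign, and let three people collaborate more often when their signs multiply to $+1$. The best known efficient algorithms need about $n^{3/2}$ hyperedges to find the signs. Now add a hidden affinity to each pair, whose variance depends on the two signs but whose mean does not. The best simple approximation changes only by a constant, and the affinities cannot be estimated from $o(n^2)$ hyperedges. Yet the computational threshold for the signs falls to $n^{4/3}$ hyperedges (Theorem 3). The few pairs that occur twice leak a little information, and the parity constraints amplify it.

Known computational limits concern particular models, or worst cases over a class, with latent variables on vertices. Feldman et al. (2018) treat planted constraint satisfaction problems, Lee and Wang (2023) treat analytic latent variable tensors, and Luo and Gao (2024) treat graphons. A standard way to locate such limits is to study estimators that are polynomials of low degree (Hopkins and Steurer, 2017; Schramm and Wein, 2022). This method has recently given thresholds for block models and planted dense subhypergraphs (Sohn and Wein, 2025; Carpentier et al., 2025; Fu and Sohn, 2026). We use it too. Our lower bounds are unconditional for polynomials. For arbitrary algorithms they are only evidence, and the heuristic behind this has exceptions (Buhai et al., 2025).

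In this work we answer the question for each individual hypergraphon, with no smoothness, rank or positivity assumption. Theorem 1 gives a formula for the limiting low-degree risk, and one estimator that approaches it for all models. The formula involves infinitely many motifs, and one would hope to reduce it to a finite criterion when the model is finite. Theorem 2 shows that this is impossible. Once pairs carry latent labels, the existence of a statistical–computational gap is undecidable. We know of no earlier undecidability result for such gaps.

Several ingredients come from elsewhere. Safe extensions are due to Shelah and Spencer (1988). Motif counts were used for estimation by Bickel et al. (2011) and for dense subhypergraph detection by Dhawan et al. (2025). Our lower bound uses a dual certificate, as do Sohn and Wein (2025), but the random weight in ours does not depend on the model. The special role of spheres in random 2-complexes of density $n^{-1/2}$ was found by Babson et al. (2011). Gowers and Long (2020) relate triangulated spheres to the embedding of partial Latin squares in groups, a problem whose undecidability goes back to Hirsch and Jackson (2012). The idea that planarity can make motif counts undecidable was suggested by Mančinska and Roberson (2020).

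### 1.1 Notations

We fix $m\ge3$ and write $[n]=\{1,\dots,n\}$ and $N=\binom nm$. Adjacency and probability tensors are regarded as vectors in $\mathbb R^N$, indexed by the $m$-subsets of $[n]$. For a family $\beta$ of $m$-sets, $A^\beta=\prod_{e\in\beta}A_e$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for functions. The set $R=[m]$ is called the *root*.

## 2 Hypergraphons and Safe Motifs

### 2.1 Hypergraphons and Block Models

Let $X_S$, for $S\subset\mathbb N$ with $1\le|S|\le m-1$, be independent and uniform on $[0,1]$. Write $X[V]=(X_S)_{S\subseteq V}$.

**Definition 1 (Hypergraphon and Sampling).** A *hypergraphon* is a measurable $[0,1]$-valued function $f$ of $X[R]$ that is invariant under permutations of $R$. For an $m$-set $e$, put $f_e=f(X[e])$ and $\Theta_e=\rho f_e$, where $\rho=\rho_n\in(0,1]$. Given $X$, we observe independent variables $A_e\sim\mathrm{Ber}(\Theta_e)$ for $e\subseteq[n]$. We call $f$ a *block hypergraphon* if, for some integer $q$, it is constant and rational on each box of the grid of mesh $1/q$.

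A block hypergraphon is thus given by a finite table. It is often convenient to write $A_e=B_eY_e$. Here the $Y_e\sim\mathrm{Ber}(f_e)$ are independent given $X$, and the $B_e$ are i.i.d. $\mathrm{Ber}(\rho)$ and independent of $(X,Y)$.

The risk of an estimator is
$$\mathcal R(\hat\Theta)=\frac{\mathbb E\|\hat\Theta-\Theta\|^2}{\rho^2N}.$$
Let $\mathcal R_n^*$ be its infimum over all estimators. Let $\mathcal R_n^{\le D}$ be its infimum over estimators whose entries are polynomials of degree at most $D$ in $A$. In both cases the estimator may depend on $f$ and $\rho$.

The first quantity is easy to find. Put $f^{(r)}=\mathbb E[f_R\mid X_S:|S|\le r]$. In particular, $f^{(1)}$ is the best $L^2$ approximation of $f$ by a simple hypergraphon.

**Proposition 1.** *Let $1\le r\le m-1$ and $\rho_n=n^{-\gamma+o(1)}$, where $m-r-1<\gamma<m-r$. Then $\mathcal R_n^*\to\|f-f^{(r)}\|^2$.*

The proof is in Appendix A.

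### 2.2 Safe Motifs

**Definition 2 (Safe Motif).** A *motif* is a finite family $H$ of $m$-subsets of $\mathbb N$. Let $v(H)$ be the number of vertices outside $R$ that it covers. The motif is *$\gamma$-safe* if
$$v(J)>\gamma|J|\qquad\text{for every nonempty }J\subseteq H.$$
Its *density* is $t_H=\mathbb E\big[\prod_{e\in H}f_e\mid X[R]\big]$. The empty motif is safe and has density 1.

Define
$$\mathcal E_{f,K}(\gamma)=\operatorname{dist}^2\big(f_R,\ \operatorname{span}\{t_H:H\text{ is }\gamma\text{-safe},\ |H|\le K\}\big),\qquad \mathcal E_f(\gamma)=\inf_K\mathcal E_{f,K}(\gamma).$$
Joining two safe motifs that are disjoint outside $R$ gives a safe motif and multiplies their densities. The span of all safe densities is therefore an algebra of bounded functions. If $\mathcal F_\gamma$ is the $\sigma$-field it generates, then
$$\mathcal E_f(\gamma)=\big\|f_R-\mathbb E[f_R\mid\mathcal F_\gamma]\big\|^2.\tag{1}$$

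The function $\mathcal E_f$ is nondecreasing, so it has at most countably many jumps. A motif that is safe at $\gamma$ is also safe slightly above $\gamma$, so $\mathcal E_f$ is right-continuous. For a block hypergraphon all densities lie in one finite-dimensional space. In that case there are finitely many jumps, and $\mathcal E_f(\gamma)=\mathcal E_{f,K}(\gamma)$ for some $K$.

## 3 Estimator and Main Results

The estimator $\hat\Theta^{(K)}$ has a single parameter $K$. It does not use $f$, $\rho$ or $\gamma$.

**Step 1.** Split the observed hyperedges into $A'$ and $A''$ by fair coins. Consider each motif $H$ with $|H|\le K$, up to relabelling of non-root vertices. For each $e=\{i_1<\dots<i_m\}$, let $M_H(e)$ count the injections of $R\cup\bigcup H$ into $[n]$ that send each $k\in R$ to $i_k$ and send every member of $H$ to a hyperedge of $A'$.

**Step 2.** Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the vectors $M_H$. Return $\hat\Theta^{(K)}=2\Pi A''$.

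This takes $O(n^{m(K+1)})$ arithmetic operations.

**Theorem 1 (Risk Formula).** *Let $f$ be any hypergraphon, and let $0<\gamma\le m-1$.*

*(a) If $\rho_n\to0$ and $\rho_n\ge n^{-\gamma-o(1)}$, then for each fixed $K$,*
$$\limsup_n\mathcal R(\hat\Theta^{(K)})\le\mathcal E_{f,K}(\gamma),\qquad\limsup_n\mathcal R_n^{\le K}\le\mathcal E_{f,K}(\gamma).$$

*(b) There is a constant $C_m$, depending only on $m$, such that for $\rho\le1/2$ and $1\le D\le n/m$,*
$$\mathcal R_n^{\le D}\ge\big(1-C_m\,\rho\,n^\gamma D^{m-1-\gamma}\big)\,\mathcal E_{f,D}(\gamma).$$

*(c) Suppose that $\mathcal E_f$ is continuous at $\gamma$. If $\rho_n=n^{-\gamma+o(1)}$, $D_n\to\infty$ and $D_n=n^{o(1)}$, then*
$$\mathcal R_n^{\le D_n}\longrightarrow\mathcal E_f(\gamma).$$

*Proof of Theorem 1.* The upper bound rests on the concentration of safe counts. Write $(a)_v=a(a-1)\cdots(a-v+1)$.

**Lemma 1 (Safe Counts).** *Under the assumptions of (a), if $H$ is $\gamma$-safe, then*
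$$Z_H(R):=\frac{M_H(R)}{(n-m)_{v(H)}(\rho/2)^{|H|}}\longrightarrow t_H\quad\text{in }L^2.$$
*The same holds for counts in $A$, with $\rho$ in place of $\rho/2$.*

Let $\sum_Hc_Ht_H$ attain the distance defining $\mathcal E_{f,K}(\gamma)$. By Lemma 1 and exchangeability, the vector $\rho\sum_Hc_HZ_H$ has risk $\mathcal E_{f,K}(\gamma)+o(1)$. With counts taken in $A$, this proves the second claim of (a). With counts taken in $A'$, the vector lies in the range of $\Pi$. Pythagoras' theorem then gives
$$\mathcal R(\hat\Theta^{(K)})\le\mathcal E_{f,K}(\gamma)+o(1)+\frac{\mathbb E\|\Pi(2A''-\Theta)\|^2}{\rho^2N}.$$
Given $(X,A')$, the $A''_e$ are independent Bernoulli variables with means $\pi_e=(1-A'_e)\Theta_e/(2-\Theta_e)\le\rho$. We have $\mathbb E(2\pi_e-\Theta_e)^2\le2\rho^3$, and $\Pi$ has bounded rank. So the last numerator is $O(\rho+\rho^3N)=o(\rho^2N)$. This proves (a).

For the lower bound we construct a signed weight that removes every unsafe monomial.

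**Lemma 2 (Certificate).** *Under the assumptions of (b), suppose that $\xi=C_m\rho n^\gamma D^{m-1-\gamma}<1$. There is a function $U$ of $B$ such that $\mathbb EU=1$, $\mathbb EU^2\le1/(1-\xi)$, and $\mathbb E[UB^\beta]=0$ whenever $|\beta|\le D$ and $\beta$ is not $\gamma$-safe.*

Part (b) is trivial if $\xi\ge1$. Otherwise, let $h$ be the residual of $f_R$ after projection onto the safe densities with at most $D$ hyperedges. Thus $\mathbb Eh^2=\mathbb E[hf_R]=\mathcal E_{f,D}(\gamma)$. For $|\beta|\le D$,
$$\mathbb E[hUA^\beta]=\mathbb E[h\,t_\beta]\;\mathbb E[UB^\beta]=0,\tag{2}$$
because the first factor vanishes if $\beta$ is safe and the second vanishes if it is not. Hence every polynomial $P$ of degree at most $D$ satisfies
$$\mathcal E_{f,D}(\gamma)^2=\big(\mathbb E[hU(f_R-P(A))]\big)^2\le\mathcal E_{f,D}(\gamma)\cdot\mathbb EU^2\cdot\mathbb E(f_R-P(A))^2.$$
By exchangeability, this proves (b).

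For (c), part (a) gives the upper bound. Part (b), applied at $\gamma'<\gamma$, gives $\liminf\mathcal R_n^{\le D_n}\ge\mathcal E_f(\gamma')$, and we let $\gamma'\uparrow\gamma$. The two lemmas are proved in Appendix A. ∎

**Remark 1.** In hyperedge prediction one also knows the set of inspected entries, which is $B$. Part (b) remains true for polynomials in $(A,B)$, since (2) also holds for the monomials $B^\beta Y^{\beta'}$ with $\beta'\subseteq\beta$.

**Remark 2.** Parts (a) and (b) give $\mathcal E_f(\gamma)$ a meaning at every $\gamma$, including the jumps. It is the limiting risk of polynomials of growing polylogarithmic degree when $\rho_n=n^{-\gamma}\exp(-\sqrt{\log n})$. For $m-r-1<\gamma<m-r$, we accordingly say that $f$ has a *statistical–computational gap at $\gamma$* if $\mathcal E_f(\gamma)>\|f-f^{(r)}\|^2$.

## 4 Undecidability of the Gap

**Theorem 2 (Undecidability).** *Fix $m\ge3$ and let $\gamma_0=m-5/2$. No algorithm decides whether a given block hypergraphon has a statistical–computational gap at $\gamma_0$.*

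*More precisely, there is a computable family of block hypergraphons with $f=f^{(2)}\ne f^{(1)}$, each of which satisfies*
$$\text{(i) }\ \mathcal E_f(\gamma_0)=0\qquad\text{or}\qquad\text{(ii) }\ \mathcal E_f(\gamma_0)=\|f-f^{(1)}\|^2,$$
*and no algorithm decides which alternative holds.*

In both cases, consistent estimation is statistically possible at density $n^{-\gamma_0-\delta}$ for every $0<\delta<1/2$. In case (i), some $\hat\Theta^{(K)}$ is consistent for some such $\delta$. In case (ii), for every such $\delta$, polynomials of degree $n^{\delta/2}$ do asymptotically no better than the simple approximation $f^{(1)}$.

### 4.1 A Block Model Built from a Group

A *system* consists of disjoint finite alphabets $L_0,L_1,L_2$ with $|L_0|\ge2$, and a set $\mathcal T\subseteq L_0\times L_1\times L_2$. With $L=L_0\cup L_1\cup L_2$, it defines the group
$$\Gamma=\langle L\mid abc=1\text{ for }(a,b,c)\in\mathcal T\rangle.$$
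The system is *faithful* if distinct letters of the same alphabet are always distinct in $\Gamma$.

Give each pair of vertices $2|L|+1$ independent uniform signs, called $\eta$ and $\sigma^{a,+},\sigma^{a,-}$ for $a\in L$. A product of signs on one pair is a *character*.

Give each vertex $u$ a uniform type $\tau_u\in[Q]$. Each type $\tau$ specifies two things:

- a set $\{a,b\}$ of two letters from one alphabet;
- a character $\mu^\tau$, which is either $\eta$ or $\eta\sigma^{c,\pm}$ for some $c\in L$.

We choose $Q$ so that each combination is specified by exactly three types.

When $\tau_u\ne\tau_v$, let $\sigma^a_{uv}$ be the sign $\sigma^{a,+}$ of the pair $\{u,v\}$ if $\tau_u<\tau_v$, and its sign $\sigma^{a,-}$ otherwise. Thus $\sigma^a_{uv}$ and $\sigma^a_{vu}$ are different signs. Put $\kappa_{uw}=\sigma^a_{uw}\sigma^b_{uw}$, where $\{a,b\}$ is specified by $\tau_w$.

A triple $\Delta$ with three distinct types carries two kinds of *tiles*:

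- *relation tiles* $\sigma^a_{uv}\sigma^b_{vw}\sigma^c_{wu}$, one for each ordering $(u,v,w)$ of $\Delta$ and each $(a,b,c)\in\mathcal T$;
- *key tiles* $\mu^{\tau_w}_{\{u,v\}}\kappa_{uw}\kappa_{vw}$, one for each choice of an *apex* $w\in\Delta$, with *base* $\{u,v\}=\Delta\setminus\{w\}$.

Every tile puts a nontrivial character on each of its three pairs. Let $g_\Delta$ be the sum of all tiles on $\Delta$, and let $g_\Delta=0$ if two types in $\Delta$ agree. Define
$$f_e=\frac12+\varepsilon\sum_{u\in e}\tau_u+\varepsilon\sum_{\Delta\subseteq e,\ |\Delta|=3}g_\Delta,\tag{3}$$
where the rational $\varepsilon>0$ is small enough that $1/4\le f\le3/4$. This block hypergraphon is computable from the system. Its first two terms form $f^{(1)}$, and $f=f^{(2)}\ne f^{(1)}$.

### 4.2 Proof of Theorem 2

We show that (ii) holds for faithful systems and (i) for all others. This suffices by the first of the following three lemmas, which are proved in Appendix B.

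**Lemma 3.** *No algorithm decides whether a system is faithful.*

A *complex* here is a finite nonempty collection of triangular faces, together with their edges and vertices. Its underlying graph is simple, but several faces may have the same boundary. A *sphere* is a complex homeomorphic to the 2-sphere.

A *tiled sphere* has types on its vertices, a tile on each face, and one marked edge. On every unmarked edge, the two characters must agree. The tiled sphere is *defective* if they differ on the marked edge.

**Lemma 4 (Defective Spheres).** *(a) In a defective sphere, the two characters on the marked edge are $\sigma^a_{xy}$ and $\sigma^b_{xy}$, where $a\ne b$ belong to one alphabet and are equal in $\Gamma$.*

*(b) If the system is not faithful, there is a defective sphere of relation tiles whose graph is 3-colourable and whose faces have distinct vertex sets.*

A sphere inside a complex is *pendant* if at most one of its edges lies in a face outside it.

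**Lemma 5 (Vertex Bound).** *Let a complex have $V$ vertices and $T$ faces. Suppose that every edge lies in at least two faces, that the faces are connected through shared edges, and that some face belongs to all pendant spheres. Then $V-T/2\le2$.*

A single hyperedge that meets $R$ only in $i$ is $\gamma_0$-safe, and its density is a constant plus $\varepsilon\tau_i$. So the root types, and hence $f^{(1)}$, are always $\mathcal F_{\gamma_0}$-measurable.

**The faithful case.** By (1), it is enough to prove that $\mathbb E[g_{\Delta_0}t_H]=0$ for every triple $\Delta_0\subseteq R$ and every $\gamma_0$-safe $H$.

Condition on all types and expand $g_{\Delta_0}\prod_{e\in H}f_e$. Each term selects a *root tile* on $\Delta_0$ and at most one tile from each $e\in H$. Its mean is zero unless the selected family is *balanced*, which means that the characters on each pair multiply to 1.

Suppose that a balanced family occurs. Take a minimal balanced subfamily containing the root tile, and view it as a complex with $V$ vertices and $T$ faces. Every edge lies in at least two faces. By minimality, the faces are connected through edges.

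In a pendant sphere, balance forces agreement on all edges but possibly one. Lemma 4(a) and faithfulness give agreement on that edge too. Deleting the sphere therefore preserves balance. By minimality, every pendant sphere contains the root tile, and Lemma 5 gives $V-T/2\le2$.

On the other hand, the $T-1\ge1$ other tiles come from distinct hyperedges, which form some $J\subseteq H$. Safety gives
$$(m-\tfrac52)(T-1)<v(J)\le(V-3)+(m-3)(T-1).$$
Thus $V-T/2>5/2$, a contradiction. This proves (ii).

**The unfaithful case.** We build motifs from triples, padding each triple with $m-3$ new vertices of its own. The padded motif is $\gamma_0$-safe exactly when every nonempty set $J$ of the triples has $v(J)>|J|/2$. Integrating out the padding replaces $f_e$ by $\ell_\Delta+\varepsilon g_\Delta$, where $\ell_\Delta>0$ depends only on the types in $\Delta$.

Take the sphere $\Sigma$ of Lemma 4(b), with characters $\sigma^a_{xy}$ and $\sigma^b_{xy}$ on its marked edge. Regard it as a set of triples and put
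$$\phi=\mathbb E\Big[\prod_{\Delta\in\Sigma}(\ell_\Delta+\varepsilon g_\Delta)\ \Big|\ X[\{x,y\}]\Big].$$
The faces are connected through unmarked edges, so a surviving term either has no tiles or is a tiled sphere. By Lemma 4(a), $\phi$ is a combination of 1 and of products of two $\sigma$-signs. The coefficients are nonnegative functions of $(\tau_x,\tau_y)$. If $\tau_x\ne\tau_y$, the coefficient of $\sigma^a_{xy}\sigma^b_{xy}$ is positive, because the 3-colouring supplies types for which the given tiling occurs.

Take a new vertex $w$ and the triple $\{1,2,w\}$. Attach two fresh copies of $\Sigma$, identifying $(x,y)$ with $(1,w)$ and with $(2,w)$.

This motif is safe. By Euler's formula, any $t\ge1$ faces of a sphere cover at least $t/2+2$ vertices. Let a nonempty $J$ contain $t_1$ and $t_2$ faces of the two spheres. If $J$ covers $w$, then $v(J)\ge1+(t_1+t_2)/2>|J|/2$. If it does not, then $J$ omits $\{1,2,w\}$ and $v(J)\ge|J|/2+1$.

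We may attach further triples at $w$, each with two new vertices. Each one preserves safety and multiplies the integrand by a constant plus $\varepsilon\tau_w$. By polynomial interpolation, we can therefore insert the factor $\mathbf 1\{\tau_w=\tau\}$ and stay in the span of safe densities.

Choose a type $\tau$ that specifies $\{a,b\}$. The form of $\phi$ shows that the only tile on $\{1,2,w\}$ that can survive integration is the key tile with apex $w$. So
$$c_0(\tau_1,\tau_2)+c_1(\tau_1,\tau_2)\,\mu^\tau_{\{1,2\}}$$
is $\mathcal F_{\gamma_0}$-measurable, for functions $c_0,c_1$ with $c_1>0$ whenever $\tau_1,\tau_2,\tau$ are distinct.

Every combination is specified by three types, and one of them differs from $\tau_1$ and $\tau_2$. On the event $\tau_1\ne\tau_2$, we thus recover $\eta$ and every $\eta\sigma^{c,\pm}$, hence all signs of $\{1,2\}$. The same holds for every root pair. Since (3) does not use pairs with equal types, $f_R$ is $\mathcal F_{\gamma_0}$-measurable. This proves (i). ∎

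**Remark 3.** For a block hypergraphon, $\mathcal E_{f,K}(\gamma_0)$ can be computed by rational linear algebra. It follows that, in case (i), the least $K$ with $\mathcal E_{f,K}(\gamma_0)=0$ has no computable bound in terms of the table of $f$. By Theorem 1, this $K$ is the least degree of a consistent polynomial estimator at the density of Remark 2.

## 5 Explicit Thresholds

The formula can still be evaluated for specific models. Fix $k\ge2$ and give each vertex a uniform sign $s_u$. Given the signs, draw independent pair affinities $y_{uv}\in\{0,\dots,k\}$ with
$$\mathbb P(y_{uv}=j\mid s)=2^{-k}\binom kj\Big(1+(-1)^{k-j}\,\frac{s_u+s_v}2\Big).$$
The $k$th finite difference annihilates polynomials of degree less than $k$. Hence
$$\mathbb E[y_{uv}^l\mid s]=c_l+c'_l(s_u+s_v),\qquad c_l>0,\quad c'_l=0\text{ for }l<k,\quad c'_k>0.\tag{4}$$
For a small rational $\varepsilon>0$, consider the block hypergraphon
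$$f_e=\frac12+\varepsilon\prod_{u\in e}s_u+\varepsilon\sum_{\{u,v\}\subset e}y_{uv}.\tag{5}$$

**Theorem 3.** *Let $m\ge4$ and $k\ge2$, or let $(m,k)=(3,2)$. Put*
$$\gamma_k=m-2+\frac{m-1}{k(m-2)+1}.$$
*For the model (5), $\mathcal E_f(\gamma)=\|f-f^{(1)}\|^2$ when $m-2\le\gamma<\gamma_k$. When $\gamma\ge\gamma_k$, we have $\mathcal E_f(\gamma)=\operatorname{Var}f_R=\|f-f^{(1)}\|^2+\varepsilon^2$.*

The example in Section 1 is the case $(m,k)=(3,2)$, where $\gamma_k=5/3$.

**Remark 4.** For $m\ge4$, these models combine into one hypergraphon $F$ with infinitely many transitions. Put each vertex in class $k\ge2$ with probability $p_k=2^{1-k}$. Use the $k$th model $f_k$ inside class $k$, and let $F=0$ on mixed hyperedges. For $\gamma<m-1$, single-hyperedge densities reveal the classes, since the numbers $p_k^{m-1}\mathbb Ef_k$ are distinct. When all roots have class $k$, each density of $F$ is a positive constant times the same density of $f_k$. Hence $\mathcal E_F=\sum_kp_k^m\mathcal E_{f_k}$, which jumps at every $\gamma_k$.

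Our last result shows that, for $m=3$, undecidability begins at the smallest possible exponent.

**Proposition 2.** *If $m=3$ and $\gamma<1/2$, then $\mathcal E_f(\gamma)=0$ for every hypergraphon $f$.*

Both results are proved in Appendix C.

## 6 Discussion

Safe motif densities describe what low-degree polynomials can learn from a sparse hypergraphon model, and no terminating procedure can replace this description in general. Several questions remain.

**Approximating thresholds:** Theorem 2 concerns one exact exponent. We do not know whether the jump locations of a block hypergraphon can be computed to a prescribed accuracy, or whether they are always rational.

**Rates and critical windows:** Theorem 1 identifies a limiting risk. It gives no rate of convergence, and it does not describe densities $cn^{-\gamma}$ when $\gamma$ is a jump and $c$ is a large constant.

**Running time:** The exponent in our running time grows with $K$. Remark 3 constrains the degree of polynomial estimators, but it does not exclude faster ways of evaluating them.

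## Appendix A: Proofs for Sections 2 and 3

*Proof of Proposition 1.* The upper bound is the usual least squares argument (Gao et al., 2015; Klopp et al., 2017). Choose a block hypergraphon $g$ that uses only sets of size at most $r$ and satisfies $\|g-f^{(r)}\|^2\le\delta$. As the latent variables vary, the vector $(\rho g_e)_e$ ranges over a set $\mathcal N$ with $\log|\mathcal N|=O(n^r)$. The point $\hat\theta\in\mathcal N$ nearest to $A$ satisfies
$$\|\hat\theta-\Theta\|^2\le\|(\rho g_e)_e-\Theta\|^2+4\max_{\theta\in\mathcal N}|\langle A-\Theta,\theta\rangle|.$$
By Bernstein's inequality and a union bound, the maximum has expectation $O(\rho\sqrt{\rho Nn^r}+\rho n^r)=o(\rho^2N)$. So $\limsup\mathcal R_n^*\le\|f-f^{(r)}\|^2+\delta$.

For the lower bound, consider the event that $B_e=0$ whenever $|e\cap R|>r$. It has probability $1-O(\rho n^{m-r-1})\to1$. Given such a $B$, the data do not involve any $X_S$ with $S\subset R$ and $|S|>r$. Even if all other latent variables are revealed, the mean squared error in estimating $f_R$ is at least $\|f-f^{(r)}\|^2$. ∎

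*Proof of Lemma 1.* The variable $Z_H(R)$ is the average of $W_\varphi=\prod_{e\in H}(2A'_{\varphi(e)}/\rho)$ over injections $\varphi$ that fix $R$. Each $W_\varphi$ has conditional mean $t_H$ given $X[R]$. If the images of $\varphi$ and $\psi$ meet only in $R$, then $W_\varphi$ and $W_\psi$ are conditionally independent.

Otherwise, put $J=\{e\in H:\varphi(e)\in\psi(H)\}$. Then $\mathbb E[W_\varphi W_\psi]\le(2/\rho)^{|J|}$. The fraction of pairs $(\varphi,\psi)$ of this kind with a given $J$ is $O(n^{-\max(1,v(J))})$. Therefore
$$\mathbb E(Z_H(R)-t_H)^2=O\Big(n^{-1}+\sum_{\emptyset\ne J\subseteq H}n^{-v(J)}\rho^{-|J|}\Big),$$
which tends to zero by safety. The proof for $A$ is the same. ∎

*Proof of Lemma 2.* For a family $\alpha$ of $m$-subsets of $[n]$, set
$$\chi_\alpha=\prod_{e\in\alpha}\frac{B_e-\rho}{1-\rho},\qquad u_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\mathbf 1\{\beta\text{ is safe}\},\qquad U=\sum_{|\alpha|\le D}u_\alpha\chi_\alpha.$$
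We have $\mathbb E[\chi_\alpha B^\beta]=\rho^{|\beta|}\mathbf 1\{\alpha\subseteq\beta\}$. Möbius inversion gives $\mathbb E[UB^\beta]=\rho^{|\beta|}\mathbf 1\{\beta\text{ is safe}\}$ for $|\beta|\le D$. It remains to bound $\mathbb EU^2$.

Suppose that some $e\in\alpha$ lies in no minimal unsafe subfamily of $\alpha$. Adding or removing $e$ then never changes the safety of a subfamily, so $u_\alpha=0$. Thus $u_\alpha\ne0$ only if $\alpha$ is a union of minimal unsafe families.

The function $d(J)=v(J)-\gamma|J|$ is submodular. If $J$ is minimal unsafe, then $d(J)\le0\le d(J')$ for all $J'\subsetneq J$. For any family $\alpha'$, it follows that
$$d(\alpha'\cup J)\le d(\alpha')+d(J)-d(\alpha'\cap J)\le d(\alpha').$$
By induction, $u_\alpha\ne0$ implies $v(\alpha)\le\gamma|\alpha|$.

We count such $\alpha$ with $|\alpha|=t\ge1$. There are at most $(3n/(\gamma t))^{\gamma t}$ choices for the set of non-root vertices. Together with $R$ they number at most $2mt$, so there are at most $(3(2mt)^m/t)^t$ choices of hyperedges. Since $(3/\gamma)^\gamma$ is bounded, the count is at most $(C'_mn^\gamma t^{m-1-\gamma})^t$.

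Finally, the $\chi_\alpha$ are orthogonal, $\mathbb E\chi_\alpha^2\le(2\rho)^t$ and $u_\alpha^2\le4^t$. With $C_m=8C'_m$ we obtain $\mathbb EU^2\le\sum_{t\ge0}\xi^t$. ∎

## Appendix B: Proofs for Section 4

*Proof of Lemma 3.* Fix a finitely presented group $G$ with unsolvable word problem (Appendix D). Given a word, introduce generators for its prefixes and for the prefixes of the relators. In this way we compute a finite set of generating symbols with an involution $x\mapsto\bar x$ representing inversion. It contains a symbol $o$ for the identity and a different symbol $z$ for the word. The defining relations are $o=1$ and relations $xx'x''=1$ for a finite list of triples. We include in the list $(o,o,o)$ and all cyclic shifts of each $(x,\bar x,o)$.

Let $L_i$ consist of copies $x_i$ of the symbols, and let $\mathcal T$ consist of the triples $(x_0,x'_1,x''_2)$ from the list. The map $x_i\mapsto x$ defines a homomorphism $\Gamma\to G$. In $\Gamma$, put
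$$\alpha_0(x)=x_0o_0^{-1},\qquad\alpha_1(x)=o_0x_1o_2,\qquad\alpha_2(x)=o_2^{-1}x_2.$$
Then $\alpha_i(o)=1$, and $\alpha_0(x)\alpha_1(x')\alpha_2(x'')=1$ for each listed triple. The shifts of $(x,\bar x,o)$ give $\alpha_i(x)=\alpha_{i+1}(\bar x)^{-1}=\alpha_{i+2}(x)$, with indices modulo 3. So the three maps agree and define a homomorphism $G\to\Gamma$. Consequently $z=1$ in $G$ if and only if $z_0=o_0$ in $\Gamma$.

Now consider the finitely many systems obtained by merging letters within alphabets while keeping $z_0$ and $o_0$ apart. If $z_0=o_0$ in $\Gamma$, none of them is faithful. Otherwise, merging exactly those letters of each alphabet that are equal in $\Gamma$ gives a faithful one. A test for faithfulness would thus solve the word problem. ∎

*Proof of Lemma 4.* (a) The faces are connected through unmarked edges, and a relation tile shares no character with a key tile. So all tiles are of one kind.

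Suppose that they are key tiles. Two faces that share an unmarked edge either have the same apex, or have that edge as their common base. In both cases they use the same character $\mu$. They also agree on which endpoint of the edge, if either, is the apex. Walk around each endpoint of the marked edge, from one of its faces to the other, without crossing it. This shows that those two faces agree in the same respects. Their characters on the marked edge are therefore equal, and the sphere is not defective.

So all tiles are relation tiles. The tile $\sigma^a_{uv}\sigma^b_{vw}\sigma^c_{wu}$ colours $u,v,w$ by $0,1,2$, and its character on an edge determines the colours of both endpoints. The same walks show that the two faces on the marked edge give its endpoints the same colours. Their characters there are thus $\sigma^a_{xy}$ and $\sigma^b_{xy}$, with $a\ne b$ in one alphabet. Cutting along the marked edge gives a van Kampen diagram for $ab^{-1}$, so $a=b$ in $\Gamma$.

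(b) Among all van Kampen diagrams for words $ab^{-1}$, with $a\ne b$ in one alphabet $L_i$, choose one with the fewest faces. Sending every letter to 1 defines a homomorphism $\Gamma\to\mathbb Z/3$. So the vertices have heights modulo 3 that increase by one along each directed edge. In particular there are no loops, and the diagram is a disc bounded by two edges. Normalize the heights so that the boundary edge $a$ starts at height $i$. Passing from face to face shows that each edge labelled in $L_j$ starts at height $j$.

Two parallel edges therefore have the same direction and labels from the same alphabet. Suppose that they are not the two boundary edges. If their labels differ, they enclose a smaller diagram of the required kind. If their labels agree, deleting the region between them and merging them gives a smaller diagram. Both contradict minimality.

Gluing the two boundary edges now gives a defective sphere with a simple graph, properly coloured by height. Two faces can have the same vertex set only if they form the whole sphere. In that case, replace one of them by the other seven faces of a properly coloured octahedron, all carrying the same relation. ∎

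*Proof of Lemma 5.* We work over $\mathbb F_2$. A *circuit* is a minimal nonempty set of faces with zero boundary. Among the faces that lie in circuits, lying in a common circuit is an equivalence relation (Appendix D). Let $C_1,\dots,C_k$ be its classes, and let $\nu_i\ge1$ be the dimension of the space of 2-cycles supported on $C_i$. The second Betti number of the complex is $b_2=\sum_i\nu_i$.

For a set $C$ of faces, define its excess as $x(C)=\sum_p(\deg_Cp-2)$. The sum runs over the edges of $C$, and $\deg_Cp$ counts the faces of $C$ containing $p$. We first show that
$$x(C_i)\ge3(\nu_i-1).\tag{6}$$
Start with a circuit $F\subseteq C_i$, for which $x(F)\ge0$. While $F\ne C_i$, choose a circuit $Z$ that meets both $F$ and $C_i\setminus F$, with $Z\setminus F$ minimal, and replace $F$ by $F\cup Z$.

Any new circuit $Z'\subseteq F\cup Z$ meets $F$, because $Z\setminus F$ contains no circuit. Minimality gives $Z'\setminus F=Z\setminus F$. So each step raises the dimension of the cycle space by exactly one.

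The boundary of $Z\setminus F$ equals that of $Z\cap F$ and is a nonzero 1-cycle in a simple graph. It thus contains at least three edges of $F$, whose degrees increase. Every new edge has degree at least two. So each step raises the excess by at least three, which proves (6).

Let $s_i$ count the edges of $C_i$ that also lie in a face outside $C_i$. The excess $x$ of the whole complex satisfies
$$x\ge\sum_i\big(x(C_i)+s_i\big).$$
To see this, consider an edge that lies in $c$ classes and in $l$ faces belonging to no class. Its contribution to $x-\sum_ix(C_i)$ is $2c+l-2$. This is at least $c$ when $c+l\ge2$. The only other case is $(c,l)=(1,0)$, where the contribution is zero and the edge is not counted by any $s_i$.

The complex has $(3T-x)/2$ edges. The Euler–Poincaré formula therefore gives
$$V-\frac T2=1-b_1+b_2-\frac x2\le1-b_1+\sum_i\delta_i,\qquad\delta_i=\nu_i-\frac{x(C_i)+s_i}2.\tag{7}$$
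If some $s_i=0$, then $C_i$ is the whole complex. In that case (6) gives $\delta_i\le1$, and we are done.

Otherwise, (6) shows that $\delta_i>0$ only when $\nu_i=s_i=1$ and $x(C_i)=0$. Call such a class a *leaf*. It has $\delta_i=1/2$, and it is a closed connected surface, possibly with some vertices identified. If its first cohomology vanishes, its Euler characteristic is 2, so it is a pendant sphere. The classes are disjoint, so at most one leaf is of this kind.

Every other leaf carries a cohomologically nontrivial 1-cocycle. After adding a coboundary, we may assume that it vanishes on the shared edge. Its extension by zero is then a cocycle of the whole complex that vanishes on all other leaves. The resulting cohomology classes are linearly independent, so $b_1$ is at least the number of these leaves. Now (7) gives $V-T/2\le3/2$. ∎

## Appendix C: Proofs for Section 5

*Proof of Theorem 3.* Put $q=k(m-2)+1$ and $\theta=(k-1)/q$. Then $0<\theta\le1/2$, and
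$$\gamma_k=m-1-(m-2)\theta,\qquad k\gamma_k=q+\theta.$$
For $\gamma\ge m-2$, each hyperedge of a safe motif contains at most one root vertex. So safe densities depend only on the root signs.

*The case $\gamma\ge\gamma_k$.* Expand a $\gamma_k$-safe density using (5), and integrate out the affinities using (4). The signs in a resulting term come from *parity edges*, which selected $\prod_us_u$, and from *marks*. A mark is one endpoint of a pair whose affinity was selected by at least $k$ hyperedges. The term survives only if every non-root sign occurs an even number of times.

Suppose that a surviving term contains a root sign. Keep the parity edges connected to $R$ through parity edges, and keep the marks on their vertices or on $R$. Let there be $p$ such edges and $b$ such marks, so that $p+b\ge1$. Let these edges cover $w$ non-root vertices.

Connectivity gives $w\le(m-1)p$, and parity gives $w\le(mp+b)/2$. Averaging with weights $1-2\theta$ and $2\theta$ gives $w\le\gamma_kp+\theta b$. Let $J$ consist of the $p$ parity edges and of $k$ selecting hyperedges for each mark. Then
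$$v(J)\le w+qb\le\gamma_k(p+kb)=\gamma_k|J|,$$
which contradicts safety. All safe densities are therefore constant.

*The case $m-2\le\gamma<\gamma_k$.* Let $H_0$ consist of $k$ hyperedges that share a top vertex and one further vertex, and are otherwise disjoint. Let $H_{l+1}$ consist of one hyperedge through the top vertex, with a fresh copy of $H_l$ hanging from each of its other vertices. Take the top vertex to be a root, and put
$$d_l=\min_{J\subseteq H_l}\big(v(J)-\gamma|J|\big)\le0.$$
Then $d_0=\min(0,q-k\gamma)>-\theta$. Suppose that $d_0,\dots,d_l>-\theta$, and consider a nonempty $J\subseteq H_{l+1}$.

If $J$ omits the top hyperedge, each of its connected components hangs from a non-root vertex. It contributes at least $1+d_{l'}>0$ to $v(J)-\gamma|J|$, for some $l'\le l$. If $J$ contains the top hyperedge, then $v(J)-\gamma|J|\ge m-1-\gamma+(m-1)d_l$. Hence
$$d_{l+1}+\theta\ge\min\{\theta,\ (m-1)(d_l+\theta)\}.$$
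So $d_l=0$ for large $l$, and the same two bounds show that $H_{l+1}$ is then safe.

With top vertex $i\in R$, its density has the form $c+c's_i$. Every term of the expansion has a nonnegative coefficient. Consider the term in which each copy of $H_0$ selects its common pair and marks its top vertex, and all other hyperedges select parity. It shows that $c'>0$. Thus $\mathcal F_\gamma=\sigma(s_1,\dots,s_m)$, and (1) completes the proof. ∎

*Proof of Proposition 2.* Put $g=\mathbb E[f_R\mid\mathcal F_\gamma]$ and $h=f-g$. Both are bounded and symmetric. For every safe $H$,
$$\mathbb E\Big[h_R\prod_{e\in H}h_e\Big]=0.\tag{8}$$
To prove this, expand each $h_e=f_e-g_e$ with $e\in H$. Approximate the factors $g_e$ in $L^2$, one at a time, by combinations of safe densities rooted at $e$. Each resulting term is a multiple of $\mathbb E[h_Rt_{H'}]$. Here $H'$ is obtained from $H$ by replacing some hyperedges with safe motifs rooted at them, on fresh vertices. Adding the safety inequalities shows that $H'$ is safe, so the term vanishes.

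Take disjoint ordered triples $R=R_0,R_1,\dots,R_l$. Between $R_{i-1}$ and $R_i$ there are six *mixed* triples, which take each coordinate from one of the two and use both. Let $H$ consist of $R_l$ and all mixed triples.

Suppose that $J\subseteq H$ covers $k_i$ vertices of $R_i$. For $k_i=0,1,2,3$, it has at most $0,1,3,6$ mixed triples, respectively, on each side of $R_i$. So $|J|\le2v(J)$ if $R_l\notin J$. The same bound holds if $R_l\in J$ and $k_i<3$ for some $i\ge1$. Indeed, for the last such $i$ there are at most three triples between $R_i$ and $R_{i+1}$. In the remaining case $v(J)=3l$ and $|J|\le6l+1$. Hence $H$ is safe for large even $l$.

Let $G(X[R_0],X[R_1])$ be the conditional expectation of the product of $h$ over the six mixed triples. It is the kernel of a self-adjoint operator. Equation (8) says that $\langle h,G^lh\rangle=0$, so $Gh=0$.

Now $\langle h,Gh\rangle=0$ is the expected product of $h$ over the faces of an octahedron. Apply Cauchy–Schwarz three times, each time duplicating one vertex together with all variables whose index contains it (Gowers, 2007). For $|\phi_i|\le1$ this gives
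$$\big|\mathbb E\,h_R\,\phi_1(X[\{2,3\}])\,\phi_2(X[\{1,3\}])\,\phi_3(X[\{1,2\}])\big|^8\le\langle h,Gh\rangle=0.$$
Such products span a dense subspace of $L^2$, so $h=0$. ∎

## Appendix D: Auxiliary Results

We used three classical results.

**Novikov–Boone theorem** (Lyndon and Schupp, 1977, Chapter IV). There is a finitely presented group for which no algorithm decides whether a given word represents the identity.

**Van Kampen's lemma** (Lyndon and Schupp, 1977, Chapter V). A reduced word is trivial in a presented group if and only if it is the boundary label of a van Kampen diagram. This is a finite, connected, simply connected planar 2-complex whose directed edges are labelled by generators, and each of whose faces reads a cyclic shift of a relator or of its inverse.

**Components of a matroid** (Oxley, 2011, Chapter 4). In a finite matroid, being equal or lying in a common circuit is an equivalence relation. We apply this to the boundary vectors of the faces of a complex.
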